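\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{The Sharp Exponent for Trace Reconstruction of Padded Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that, for any fixed deletion probability and any $\ep>0$, two distinct $n$-bit strings that agree outside an interval of length $\ell$ can be distinguished from $O(n^{3/2+\ep})+\exp(O(\log^C\ell))$ traces. For strings whose differing positions form one interval, of any length, we improve the upper bound from $\exp(O(\frac{\log^3 n}{\log\log n}))$ to $O(n^{3/2+\ep})$. The exponent $3/2$ is optimal in both results. For a swap of two adjacent bits, we show that the worst case is $\Theta(n^{3/2})$.
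\end{abstract}

\maketitle

\section{Introduction}

Fix $q\in(0,1)$. Erasing each bit of $x\in\{0,1\}^n$ independently with probability $q$, and closing up the gaps, produces a random string called a \textit{trace} of $x$. For instance, erasing the first and fourth bits of $01101$ leaves $111$. Trace reconstruction asks how many independent traces it takes to identify $x$.

We work with the testing form of the question. For $x\ne y$ in $\{0,1\}^n$, let $\mathcal T(x,y)$ be the least number of traces from which some test, knowing $x$ and $y$, names their common source with probability at least $2/3$, whichever of the two it is. The worst case complexity of trace reconstruction equals $\max_{x\neq y}\mathcal T(x,y)$ up to a factor $O(n)$.

The problem goes back to Batu, Kannan, Khanna, and McGregor [1]. Until recently, its lower bounds came from one construction: take two short strings, and pad both with the same long prefix and suffix. Padding with zeros gives $\Omega(n)$ [1]. Holden and Lyons [2] padded with $01$'s and obtained $\Omega(n^{5/4}/\sqrt{\log n})$. Chase [3] raised this to $\Omega(n^{3/2}/\log^7n)$ with the pair
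$$x_n=(01)^k\,10\,1(01)^k,\qquad y_n=(01)^k\,01\,1(01)^k,\qquad n=4k+3.$$
A 2026 preprint of OpenAI [4] reaches $n^{\Omega(\log\log n)}$ by arranging many differences at widely separated places.

The upper bound $\exp(O(n^{1/3}))$ of De, O'Donnell, and Servedio [5] and Nazarov and Peres [6] was lowered to $\exp(\wt O(n^{1/5}))$ by Chase [7], and then to $\exp(\log^{O(1)}n)$ by Burudgunte, Valiant, and Wang [8]. The preprint [9] gives $\exp(\log^{3+o(1)}n)$. For strings within Hamming or edit distance $\ell$, the bound $n^{O(\ell)}$ is due to Krishnamurthy, Mazumdar, McGregor, and Pal [10] and to Sima and Bruck [11]. Grigorescu, Sudan, and Zhu [12] studied the limits of single-bit statistics on such pairs.

These results leave open how much difficulty padding can create. A better padding, or a longer pair of strings in the middle, might push the exponent past $3/2$, perhaps without limit. We prove that this does not happen.

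\begin{theorem}
There is an absolute constant $C$ with the following property. For all $q\in(0,1)$ and $\ep>0$ there is $K=K(q,\ep)$ so that, if $\ell\ge3$ and the distinct strings $x,y\in\{0,1\}^n$ agree outside an interval of length at most $\ell$, then
$$\mathcal T(x,y)\le Kn^{3/2+\ep}+\exp(K\log^C\ell).$$
\end{theorem}

Nothing is assumed about the padding. Together with the pair $x_n,y_n$, Theorem 1 shows that the worst case is $n^{3/2+o(1)}$ throughout the range $2\le\ell\le\exp(\log^cn)$, for an absolute $c>0$. At the other extreme, $\ell=n$, it recovers the quasipolynomial bound of [8] for fixed $q$, though our $C$ does not compete with the exponent in [9].

The proof has two new ingredients. Run a statistic of nearby trace bits at position $t$, and let $\delta(t)$ be the difference of its means under $x$ and $y$. Since positions are blurred by about $\sqrt n$, every vanishing moment of $\delta$ costs a power of $n$, and the number of vanishing moments can grow with $\ell$. The first ingredient replaces the statistic by one whose zeroth or first moment is not too small. The second is a bounded test that converts a first moment into an advantage of nearly $n^{-3/4}$, however the padding fluctuates.

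For the smallest differences, we can remove the $\ep$ from Theorem 1 and the logarithms from the lower bound of [3].

\begin{theorem}
Fix $q\in(0,1)$. If $y\neq x$ is obtained from $x\in\{0,1\}^n$ by swapping two adjacent bits, then $\mathcal T(x,y)=O(n^{3/2})$. Moreover, $\mathcal T(x_n,y_n)=\Omega(n^{3/2})$.
\end{theorem}

Chase [3] also asked about padding two strings that differ everywhere. Following him, we say that $x$ and $y$ \textit{essentially always differ} if the indices at which they differ form a nonempty interval. He showed that $\exp(O(\frac{\log^3n}{\log\log n}))$ traces distinguish such a pair, and we know of no later improvement. It turns out that $x_n,y_n$ is the hardest pair in this class as well, up to a factor $n^{o(1)}$.

\begin{theorem}
Fix $q\in(0,1)$ and $\ep>0$. If $x,y\in\{0,1\}^n$ essentially always differ, then $\mathcal T(x,y)=O(n^{3/2+\ep})$.
\end{theorem}

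The single interval in Theorems 1 and 3 cannot be replaced by an arbitrary bounded number of intervals. The initial pair in Section 4 of [4] differs in boundedly many places and already needs more than $n^2$ traces.

The paper is organized as follows. Section 2 proves Theorem 2, which shows the bounded test in its simplest form, and reduces Theorem 1 to an inequality for total variation distance. Section 3 proves that inequality, apart from one lemma whose proof is given in Section 4. Section 5 proves Theorem 3.

\section{A Warmup to the Proof of Theorem 1}

Put $p=1-q$, and let $\tv(x,y)$ be the total variation distance between the laws of a trace of $x$ and a trace of $y$. By Hoeffding's inequality, $\mathcal T(x,y)=O(\tv(x,y)^{-2})$. If $F$ is a function of a trace and of independent randomness, then $|\E_xF-\E_yF|\le2\|F\|_\infty\tv(x,y)$. We write
$$\Phi_B(z)=\max(-B,\min(z,B)).$$
Constants in this section may depend on $q$.

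\begin{proof}[Proof of the upper bound in Theorem 2]
Let $x=u01v$ and $y=u10v$, with $|u|=k$. Extend $v$ and all traces to the right by zeros. Let $P(j)$ count the ones among the first $j$ bits of the trace. For a large constant $C$, put $L=\lceil C\sqrt n\rceil$ and $B=C\sqrt L$, and let $h$ be $p$ times the number of ones among the first $\lfloor 3L/p\rfloor$ bits of $v$. Our test is
$$F=\sum_{j\ge1:\ |j-pk|\le L}\Phi_B\big(P(j+3L)-P(j)-h\big).$$

Couple the two traces by making the same deletions in $u$ and $v$, and by giving the two middle $0$'s the same fate, and likewise the two middle $1$'s. The traces coincide unless both middle bits survive. In that case, which has probability $p^2$, they are $U01V$ and $U10V$. The only partial sum that differs is then $P(J)$, where $J=|U|+1$, and it is larger by one for $y$.

By Chebyshev's inequality, $|J-pk|\le L$ with probability at least $0.9$. The number of bits and the number of ones surviving from the first $\lfloor3L/p\rfloor$ bits of $v$ both have variance $O(L)$. So, with probability at least $0.9$, the number of ones among the first $3L-1$ bits of $V$ is within $B-1$ of $h$. When both events occur, $P(J)$ appears only in the summand $j=J$, where $\Phi_B$ is linear, and $F$ is larger by one for $x$. In every case $F$ changes by at most one. Hence $\E_xF-\E_yF\ge0.6p^2$. Since $\|F\|_\infty=O(LB)=O(n^{3/4})$, we get $\tv(x,y)=\Omega(n^{-3/4})$.
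\end{proof}

For the lower bound we work block by block, as in [2] and [4].

\begin{proof}[Proof of the lower bound in Theorem 2]
Each of $x_n,y_n$ consists of $2k+1$ blocks $01$ and a lone $1$, which follows block $k$ in $x_n$ and block $k+1$ in $y_n$. Tell the tester whether the lone $1$ survived, and give it the ordered list of nonempty pieces ($0$, $1$, or $01$) left by the blocks and the lone $1$. This determines the trace. It suffices to show that the two laws of this observation have squared Hellinger distance $O(k^{-3/2})$, since that quantity is subadditive over independent samples.

If the lone $1$ is deleted, the laws agree. Otherwise, condition on the number $m$ of blocks that leave a nonempty piece. Its law is the same for both strings, and $ck\le m\le(2-c)k$ outside an event of exponentially small probability. Consider such an $m$. The number $j$ of pieces before the lone $1$ has the hypergeometric laws
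$$h_j=\frac{\binom kj\binom{k+1}{m-j}}{\binom{2k+1}m},\qquad h'_j=\frac{\binom{k+1}j\binom k{m-j}}{\binom{2k+1}m},$$
which satisfy $h_j-h'_j=\frac{m-2j}{2k+2-m}(h_j+h'_j)$. Both have mean $\frac m2+O(1)$, variance $O(k)$, and maximum $O(k^{-1/2})$. Therefore $\sum_j(h_j-h'_j)^2=O(k^{-3/2})$.

Take as reference measure the law of $m+1$ independent pieces, each a trace of $01$ conditioned to be nonempty. Let $\xi_j$ be the indicator that piece $j+1$ equals $1$, scaled to have mean one. The two lists have densities $\sum h_j\xi_j$ and $\sum h'_j\xi_j$, so their squared Hellinger distance is at most
$$\E\,\frac{\big(\sum_j(h_j-h'_j)\xi_j\big)^2}{\sum_j(h_j+h'_j)\xi_j},$$
with $0/0=0$. The numerator has expectation $O(k^{-3/2})$, because $\sum_j(h_j-h_j')=0$. The denominator has mean $2$, and by Hoeffding's inequality it is below $1$ with probability $e^{-\Omega(\sqrt k)}$. When it is below $1$, so is the fraction. This gives the claim.
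\end{proof}

We now reduce Theorem 1 to the following statement. For every $\ep>0$ there is $K=K(q,\ep)$ so that, if $n\ge\exp(K\log^C\ell)$ and $x\ne y$ agree outside an interval of length at most $\ell$ in the middle third, then
\begin{equation}\label{main}
\tv(x,y)\ge n^{-3/4-\ep}.
\end{equation}
Indeed, adding a common prefix and suffix cannot increase $\tv(x,y)$, as their traces can be simulated. Given a pair as in Theorem 1, add $\max(n,\lceil\exp(K\log^C\ell)\rceil)$ ones on each side and apply \eqref{main}. Theorem 1 follows after adjusting $\ep$ and $K$.

\section{Proving Inequality \eqref{main}}

\subsection{Poisson Traces and Probes}

From now on bits are written as $\pm1$. Let $s_x(t)=x_{\lceil t\rceil}$ for $0<t\le n$, and $s_x(t)=0$ for other real $t$. A \textit{Poisson trace} of rate $\lam$ of a function $s:\R\to[-1,1]$ is formed by taking a Poisson process of rate $\lam$ on $\R$ and giving each point $t$ an independent label $\pm1$ with mean $s(t)$. Seen from a location $t$, the labels form a sequence $(Z_i)_{i\in\Z}$, where $Z_1$ belongs to the first point to the right of $t$. An observer receives the sequence seen from $0$, without the positions of the points.

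One trace of $x$ simulates a Poisson trace of $s_x$ of rate $\lam_0=\log(1/q)$. Repeat each surviving bit a Poisson$(\lam_0)$ number of times, conditioned to be positive, and attach fair signs on both sides. (This is the Poisson repeat channel of [13].) Coloring the points independently splits a Poisson trace into independent Poisson traces, and the observer knows how they interleave. A similar splitting is used in [8].

A \textit{probe} is a random pair $(c,S)$, independent of the trace, in which $c$ is a complex number with $|c|\le1$ and $S\subset\Z$ is finite and nonempty. Run at $t$, it outputs $c\prod_{i\in S}Z_i$. Let $X(t)$ be its mean output on a Poisson trace of $s_x$ of rate $\lam$. We call $X$ a \textit{field} of rate $\lam$. We always write $Y$ for the mean output of the same probe on $s_y$, and
$$\delta=X-Y.$$
The field is \textit{real} if $c$ is real, and \textit{leftward} if $S$ contains no positive index. It has \textit{range} at most $R$ if $\E e^{D/R}\le2$, where $D$ is the distance from $t$ to the farthest point read. The law of $D$ depends neither on $t$ nor on the string. If $s_x=s_y$ outside an interval $I$, then
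\begin{equation}\label{tail}
|\delta(t)|\le4e^{-\dist(t,I)/R}.
\end{equation}
Also, $X$ and $Y$ decay exponentially outside $[0,n]$, where the labels are fair signs.

\begin{lemma}
Let $X$ and $X'$ be fields of rates $\lam,\lam'$ and ranges at most $R,R'$.
\begin{enumerate}
\item[(a)] The class of fields of rate $\lam$ and range at most $R$ is closed under averaging, multiplying by constants of modulus at most one, and taking real parts. It grows with $\lam$.
\item[(b)] $XX'$ is a field of rate $\lam+\lam'$ and range at most $R+R'$.
\item[(c)] If $u\ne0$ and $|u|^2\le\lam'\re u$, then for either sign
$$\frac{\re u}2\int_0^\infty e^{-uv}X(t\mp v)\,dv$$
is a field of rate $\lam+\lam'$ and range at most $R+4/\re u$.
\end{enumerate}
These operations act in the same way on $Y$. They preserve leftward fields, provided the minus sign is used in (c).
\end{lemma}

\begin{proof}
For (a), mix probes, change $c$, or ignore the points of one color. For (b), run the two probes on two different colors. Ranges add, by convexity of the exponential.

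For (c), reserve a color of rate $\lam'$ as a clock. Put $w=1-u/\lam'$ and $a=\lam'(1-|w|)$. The hypothesis gives $|w|^2\le1-\re u/\lam'$, so $a\ge\frac12\re u$. Choose $j\ge1$ with probability $(1-|w|)|w|^{j-1}$, and go to the $j$th clock point on the appropriate side of $t$. Run the probe there on the other color, and multiply its output by the phase of $w^{j-1}$. Summing the gamma densities shows that the mean output is $a\int_0^\infty e^{-uv}X(t\mp v)\,dv$. The distance traveled is exponential with mean $1/a$, which adds $2/a$ to the range. Now scale down using (a).
\end{proof}

\subsection{Detecting a First Moment}

Fix $0<\ep<1/100$, and set
\begin{equation}\label{rate}
r=\lceil10/\ep\rceil,\qquad\lam=\frac{\min(1,\lam_0)}{2r}.
\end{equation}
The next lemma extends the test of Section 2 from bits to fields.

\begin{lemma}
Let $n$ be large in terms of $q$ and $\ep$, let $k\in[n/4,n]$, and let $1\le\rho\le n^{2/3}$. Suppose that a real field of rate $\lam$ and range at most $n^\ep$ satisfies $|\delta(t)|\le n^{-10}$ whenever $\rho\le|t-k|\le n^{4\ep}(\rho+\sqrt n)$. Put $m_1=\int_{k-\rho}^{k+\rho}(t-k)\delta(t)\,dt$. Then
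$$\tv(x,y)\ge\frac{n^{-8\ep}|m_1|}{(\rho+n^{1/2})(\rho+n^{1/4})}-n^{-2}.$$
\end{lemma}

\begin{proof}
Put $\nu=n^{-3\ep}$. We first turn a trace of $x$ into a Poisson trace of $X$ of rate $\nu$. Use a clock color of rate $\nu$, with points $0<t_1<t_2<\cdots$, and $r$ further colors of rate $\lam$. For $1\le i\le n$, run an independent copy of the probe at $t_i$ on color $i\bmod r$, and draw a sign $Z_i$ whose mean is the output.

Outside an event of probability $n(2n^{-\ep})^r=O(n^{-9})$, we have $t_{i+r}-t_i>2n^{2\ep}$ for all $i\le n$. Replace the output of a probe by zero if it reads a point more than $n^{2\ep}$ away, which happens with probability at most $2e^{-n^\ep}$. Given such a clock, the modified outputs are independent, since two of them use either different colors or disjoint intervals. So $Z_1,\dots,Z_n$ is within $O(n^{-9})$, in total variation, of the first $n$ labels of a Poisson trace of $X$. The same procedure turns a trace of $y$ into a Poisson trace of $Y$. It remains to distinguish these two Poisson traces.

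Let $P(j)=Z_1+\dots+Z_j$, $L=\lceil\rho+\sqrt n\rceil$, and $B=n^\ep(\rho+n^{1/4})$. Define
\begin{align*}
F_+&=\sum_{|j-\nu k|\le L}\Phi_B\big(P(j+3L)-P(j)-h_+\big),&h_+&=\nu\int_k^{k+3L/\nu}X,\\
F_-&=\sum_{|j-\nu k|\le L}\Phi_B\big(P(j)-P(j-3L)-h_-\big),&h_-&=\nu\int_{k-3L/\nu}^kX.
\end{align*}
All indices here lie in $[1,n]$, and $|F_\pm|\le3LB$. Insert one extra label after the first $J$ labels, and let $D_J^\pm$ be half the increase in $F_\pm$ when this label changes from $-1$ to $+1$. Then $0\le D_J^\pm\le3L$, and $D^\pm_J=0$ unless $|J-\nu k|\le4L+1$.

For $0\le s\le1$, let $\E_s$ refer to a Poisson trace of $Y+s\delta$, and let $J(t)$ count its points in $(0,t]$. Given the points, the expectation of $F_\pm$ is affine in the mean of each label. Differentiating and applying the Mecke formula [14, Theorem 4.1], we get
\begin{equation}\label{mecke}
\frac d{ds}\E_sF_\pm=\nu\int_0^\infty\delta(t)\,\E_sD^\pm_{J(t)}\,dt.
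\end{equation}
Call an event \textit{typical} if it fails with probability $n^{-\omega(1)}$, uniformly in $s$. Typically $D^\pm_{J(t)}=0$ for all $|t-k|\ge n^{4\ep}(\rho+\sqrt n)$. Since $\int|\delta|=O(n)$, the hypothesis on $\delta$ lets us restrict \eqref{mecke} to $|t-k|\le\rho$, with error $O(n^{-7})$.

Now let $J(k-\rho)\le J\le J(k+\rho)$. Typically every such $J$ has $|J+1-\nu k|\le L$. Moving the extra label one step to the right changes only the partial sum of index $J+1$, and so only the summand $j=J+1$ of $F_+$. Before the move, that summand does not involve the extra label. After the move, it involves the extra label and $Z_{J+2}+\dots+Z_{J+3L}$. Typically this sum is within $O(\rho+\sqrt L\log n)$ of the sum of the labels in $(k,k+3L/\nu]$. The latter has mean $h_++O(\rho)$ and is typically within $O(\sqrt L\log n)$ of its mean. These errors are $o(B)$, so $\Phi_B$ is in its linear range, and $D^+_{J+1}-D^+_J=1$. For $F_-$ the extra label leaves a window, and the same argument gives $D^-_{J+1}-D^-_J=-1$. Hence, for $|t-k|\le\rho$,
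$$\E_sD^\pm_{J(t)}=\E_sD^\pm_{J(k)}\pm\nu(t-k)+O(n^{-10}).$$
Put $m_0=\int_{k-\rho}^{k+\rho}\delta$ and $g_\pm=\int_0^1\E_sD^\pm_{J(k)}\,ds$. Integrating \eqref{mecke} gives
$$\E_1F_\pm-\E_0F_\pm=\nu g_\pm m_0\pm\nu^2m_1+O(n^{-7}).$$
Both $g_+$ and $g_-$ are nonnegative, so for one choice of sign the two main terms do not cancel. Dividing $\nu^2|m_1|$ by $6LB$ finishes the proof.
\end{proof}

\subsection{Finding a Low Moment}

Throughout this subsection and Section 4, $x\ne y$ agree outside an interval of length at most $\ell$, and constants are absolute unless marked otherwise. We translate time so that the first differing bit occupies $(0,1]$. Thus $s_x=s_y$ outside $(0,\ell]$, and every leftward field has $\delta(t)=0$ for $t\le0$. We write $\wh f(\xi)=\int f(t)e^{-i\xi t}dt$.

Let $A$ be a large constant, to be fixed in Section 4. Call a real leftward field \textit{$(W,T)$-good} if it has range at most $10W$ and
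$$\Big|\int_0^\infty\delta(t)e^{-ut}dt\Big|\ge e^{-T}\quad\text{for some $u$ with }\re u=\frac1W,\ \ |u|\le\frac AW.$$
The following lemma is proven in Section 4.

\begin{lemma}
For $0<\lam\le1$ there is a $(W,T)$-good field of rate $\lam/6$ with $W\ge\ell$ and $\log W\le T\le C_\lam\log^C\ell$.
\end{lemma}

Many moments of this $\delta$ may vanish, so it is not yet of use in Lemma 2. The next lemma repairs that.

\begin{lemma}
For $0<\lam\le1$ there are a number $Q$ with $\ell\le Q\le\exp(C_\lam\log^C\ell)$ and a real field of rate $\lam$ and range at most $Q$ for which
$$\max\Big(\Big|\int\delta(t)\,dt\Big|,\Big|\int t\,\delta(t)\,dt\Big|\Big)\ge\frac1Q.$$
\end{lemma}

\begin{proof}
Take the field $X$ of Lemma 3. By increasing $T$, we may assume that $\lam T$ exceeds a large constant. We will divide by $\wh\delta$ on a band of low frequencies, and then multiply two or three copies of the result.

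\medskip
\noindent\textit{Step 1: a band without zeros.} By \eqref{tail}, $\wh\delta(z/W)$ is analytic and $O(W)$ on the half-plane $\im z<1/20$. It has modulus at least $e^{-T}$ at a point $z_0$ with $\im z_0=-1$ and $|z_0|\le A$. Fix a hyperbolic disk in the half-plane whose interior contains all such points and all $|z|\le1/100$. By Jensen's formula, this disk contains $m=O(T)$ zeros $z_1,\dots,z_m$. Dividing by their Blaschke product and applying Harnack's inequality, we find
$$|\wh\delta(z/W)|\ge e^{-O(T)}\prod_{j\le m}|z-z_j|\qquad(|z|\le1/100).$$
The $m+1$ annuli $\theta/2\le|\xi|<50\theta$ with $\theta=100^{-i}e^{-2T}$, $0\le i\le m$, are disjoint, so one of them contains no $z_j/W$. Fix that $\theta$. Then $e^{-O(T)}\le\theta\le e^{-2T}$, and $|\wh\delta(\xi)|\ge\theta^{O(T)}$ for $\theta\le|\xi|\le12\theta$.

For the rest of the proof, we measure the arguments of all functions in units of $1/\theta$; rates and ranges are still quoted in the old units. This change only decreases the two moments in the lemma. Now $\int(1+|t|)|\delta|\le1$, and
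\begin{equation}\label{annulus}
|\wh\delta(\xi)|\ge b:=\theta^{C_1T}\qquad\text{for complex $\xi$ with }1\le|\xi|\le12.
\end{equation}
Let $M=\lceil C_2T\rceil$, where $C_2$ is large compared to $C_1$, and let $Q=\theta^{-M}$. Then $\ell\le Q\le e^{O(T^2)}$. Suppose that the lemma fails for this $Q$.

\medskip
\noindent\textit{Step 2: smooth filters.} Let $\chi$ be smooth and supported in $2\le|\xi|\le11$. Let $\|\chi\|$ be the largest supremum norm of its derivatives of order at most $M+4$, and define $\phi$ by $\wh\phi=\chi$. Then $|t|^j|\phi(t)|=O(\|\chi\|)$ for $0\le j\le M+4$. With $h=\sqrt\theta$, put
$$\wt\phi(t)=e^{-h|t|}\,\phi(t)\sum_{j=0}^M\frac{(h|t|)^j}{j!}.$$
Since $|\phi-\wt\phi|\le(h|t|)^{M+1}|\phi|$, we have $\int(1+|t|)|\phi-\wt\phi|=O(h^{M+1}\|\chi\|)$.

On each half-line, $\wt\phi$ is a superposition of the functions $e^{-h|t|+i\xi t}$, $|\xi|\le11$, with total weight $O(\|\chi\|)$. In the old units these have $\re u=\theta^{3/2}$ and $|u|\le12\theta$, so Lemma 1(c) applies with $\lam'=\lam/6$. Thus $\wt\phi*X$ is $O(\|\chi\|/h)$ times a field of rate $\lam/3$ and range at most $10W+4\theta^{-3/2}\le Q/3$.

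Given two or three such functions $\chi_i$, let
$$\Delta=\prod_i(\phi_i*X)-\prod_i(\phi_i*Y).$$
This is multilinear in the $\phi_i$. Telescoping writes it as a sum of products that each contain a factor $\phi_i*\delta$, so $\int(1+|t|)|\Delta|\le3\prod_i\int(1+|t|)|\phi_i|$. We may therefore replace each $\phi_i$ by $\wt\phi_i$ at a small cost. Applying Lemma 1(b), and our supposition to real and imaginary parts, we get
\begin{equation}\label{small}
|\wh\Delta(0)|+|\wh\Delta'(0)|=O\big(h^{M+1}+\theta^Mh^{-3}\big)\prod_i\|\chi_i\|=O(\theta^{M/2})\prod_i\|\chi_i\|.
\end{equation}

Fix real bump functions $\beta$ and $\gamma$ whose $j$th derivatives are at most $C^{j+1}j^{2j}$. We take $\beta$ supported in $[3,4]$ with integral one, and $\gamma$ supported in $[-10,-2]$ and equal to one on $[-9,-\frac52]$. We will use $\chi_i=\psi_i/\wh\delta$, where each $\psi_i$ is $\gamma$, $\beta(\cdot-s)$, or $\beta'(\cdot-s)$, with $0\le s\le4$. By \eqref{annulus} and Cauchy's estimates, $\|\chi_i\|\le M^{O(M)}/b$. Since $\theta\le e^{-2T}$ and $T$ is large, the right side of \eqref{small} is at most $\theta^{M/4}b^{-3}\le\theta b$.

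\medskip
\noindent\textit{Step 3: the contradiction.} For real $2\le|\xi|\le11$, define
$$\kappa(\xi)=\frac{\wh X(\xi)+\wh Y(\xi)}{2\wh\delta(\xi)}.$$
This function is smooth, and $\kappa(-\xi)=\overline{\kappa(\xi)}$. The Fourier transforms of $\phi_i*X$ and $\phi_i*Y$ are $\psi_i\cdot(\kappa+\frac12)$ and $\psi_i\cdot(\kappa-\frac12)$.

First take two factors, with $\psi_1=\beta(\cdot-s)$ or $\beta'(\cdot-s)$ and $\psi_2=\gamma$. For $|v|<1/2$,
$$2\pi\wh\Delta(v)=\int\psi_1(\xi)\big(\kappa(\xi)+\kappa(v-\xi)\big)d\xi.$$
So \eqref{small} gives $\int\psi_1\kappa'=O(\theta b)$. In terms of $\Psi(s)=\int\kappa(s+\xi)\beta(\xi)\,d\xi$, this bounds $\Psi'$ and $\Psi''$. Hence $\Psi-\Psi(0)$ and its first two derivatives are $O(\theta b)$ on $[0,4]$.

Next take three factors, with $(\psi_1,\psi_2,\psi_3)=(\beta,\beta,\gamma)$. The identity
$$\prod_{i=1}^3(\kappa_i+\tfrac12)-\prod_{i=1}^3(\kappa_i-\tfrac12)=\kappa_1\kappa_2+\kappa_1\kappa_3+\kappa_2\kappa_3+\tfrac14,$$
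used at the frequencies $\xi_1,\xi_2,-\xi_1-\xi_2$, shows that
$$(2\pi)^2\wh\Delta(0)=\Psi(0)^2+2\int\beta\kappa\overline\Psi+\frac14.$$
Replacing $\Psi$ by $\Psi(0)$ in the integral changes the right side by $\int(\wh X+\wh Y)\eta$, up to sign, where $\eta=\beta\cdot\overline{(\Psi-\Psi(0))}/\wh\delta$. The function $\eta$ and its first two derivatives are $O(\theta)$. As $|X+Y|\le2$, the change is at most $2\int|\wh\eta|=O(\theta)$. Therefore
$$(2\pi)^2\re\wh\Delta(0)=\re\big(\Psi(0)^2\big)+2|\Psi(0)|^2+\frac14+O(\theta)\ge\frac14-O(\theta).$$
This contradicts $|\wh\Delta(0)|\le\theta b$.
\end{proof}

\subsection{Finishing the Proof of \eqref{main}}

Return to the original time axis, and let the first differing bit occupy $(a,a+1]$. Apply Lemma 4 with the $\lam$ of \eqref{rate}. For $K$ large enough, $n\ge\exp(K\log^C\ell)$ ensures that $Q\le n^\ep$ and that $n$ is large enough for Lemma 2. For one of $k=a$ and $k=a+1$, we have $|\int(t-k)\delta|\ge\frac1{2Q}$.

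Take $\rho=n^{2\ep}$. By \eqref{tail}, the hypothesis of Lemma 2 holds and $|m_1|\ge\frac14n^{-\ep}$. Hence $\tv(x,y)\ge n^{-3/4-10\ep}$. Since $\ep$ was arbitrary, this proves \eqref{main}, and with it Theorem 1.

\section{Remaining Proofs of Lemmas}

It remains to prove Lemma 3. The strategy is that of Burudgunte, Valiant, and Wang [8]. A difference that starts abruptly has a Fourier transform that is rarely small, and a linearity test in the style of Blum, Luby, and Rubinfeld [15] then finds a double or triple product that is visible at a coarser scale. We need the conclusion for fields, so we give a complete proof in that setting.

\begin{lemma}
There are constants $A$ and $C_0\ge2$ such that the following holds. Let $0<\lam\le1$, $W\ge C_0/\lam^2$, and $T\ge\log W$. If there is a $(W,T)$-good field of rate $\lam$, then there is a $(W^{3/2},C_0T)$-good field of rate $5\lam$.
\end{lemma}

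\begin{proof}
We choose $A$ first and $C_0$ afterwards. No other constant in the proof depends on them, unless indicated. Let $X$ be the given field and $u$ the point in the definition of goodness. Put
$$h=W^{-3/2},\qquad\sigma^2=h^2/T,\qquad G(t)=e^{-\sigma^2t^2/2},\qquad f=\wh{XG},\qquad g=\wh{YG}.$$
Then $|f|,|g|\le\int G\le e^{2T}$ on the real line. Let $\zeta,\zeta_1,\zeta_2,\zeta_3$ be independent centered normal variables of variance $\sigma^2$.

\medskip
\noindent\textit{Step 1: $f-g$ is rarely small.} Let $H(v)=\int_0^\infty\delta(t)G(t)e^{-vt}dt$. Then $|H|\le2e^{2T}$ for $\re v\ge0$, and $H(i\xi)=f(\xi)-g(\xi)$. We have
$$G(t)\,\E\big[e^{\zeta t};\,|\zeta|\le\tfrac1{2W}\big]=\Prob\big(|\zeta+\sigma^2t|\le\tfrac1{2W}\big),$$
which is at least $1-2e^{-TW/32}$ for $0\le t\le TW^2/4$. So $\E[H(u-\zeta);|\zeta|\le\frac1{2W}]$ is within $6We^{-TW/32}\le\frac12e^{-T}$ of $\int\delta(t)e^{-ut}dt$. Hence $|H(v)|\ge\frac12e^{-T}$ for some $v$ with $\re v\ge\frac1{2W}$ and $|v|\le\frac{A+1}W$.

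The Poisson kernel of the right half-plane at $v$ is $\Omega(W/A^2)$ at each point $i\xi$ with $0\le\xi\le6A/W$. Since $\log|H|$ is subharmonic,
$$\int_0^{6A/W}\log\frac{2e^{2T}}{|f(\xi)-g(\xi)|}\,d\xi=O\Big(\frac{A^2T}W\Big).$$
Put $\tau=e^{-C_3AT}$. For a suitable constant $C_3\ge1$, the set of $\xi\in[0,6A/W]$ with $|f-g|<\tau$ has measure at most $A/(1000W)$.

Let $N=\lfloor A\sqrt W\rfloor$, and choose $h'$ uniformly from $[h/2,h]$. Call an integer $a\in[N,6N]$ \textit{usable} if $|f(ah')-g(ah')|\ge\tau$. The expected number of other integers in $[N,6N]$ is at most $(5N+1)\frac2{Nh}\cdot\frac A{1000W}\le\frac N{50}$. Fix an $h'$ for which there are at most $N/50$.

\medskip
\noindent\textit{Step 2: some product differs.} We claim that there are $m\in\{2,3\}$ and real $\xi_1,\dots,\xi_m$, with $|\xi_j|\le6A/W$ and $|\sum\xi_j|\le h$, such that
\begin{equation}\label{product}
\Big|\prod_jf(\xi_j)-\prod_jg(\xi_j)\Big|>\tau^5.
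\end{equation}
Suppose not, and let $a$ be usable. The frequencies $(ah',-ah')$ show that $|f|,|g|\ge\tau/3$ and $|g/f|=1+O(\tau^3)$ at $ah'$. Let $\omega_a$ be the complex number of modulus one with the same argument as $g(ah')/f(ah')$. The frequencies $(ah',bh',-(a+b)h')$ and $(ah',-(a+1)h')$ give
$$|\omega_a\omega_b-\omega_{a+b}|\le\eta,\qquad|\omega_{a+1}-\omega_a|\le\eta$$
whenever the subscripts are usable, where $\eta=O(\tau^2)$.

We show by induction on $0\le b\le2N$ that $|\omega_{a+b}-\omega_a|\le3b\eta$ whenever $a\le2N$ and $a,a+b$ are usable. The case $b=0$ is trivial. For $b\ge1$, choose $a'\in[N,2N]$ so that $a'$, $a'+b-1$, $a'+b$, and $a+a'+b$ are all usable. By induction, $|\omega_{a'+b}-\omega_{a'}|\le(3b-2)\eta$. Both $\omega_{a+b}\omega_{a'}$ and $\omega_a\omega_{a'+b}$ are within $\eta$ of $\omega_{a+a'+b}$, which completes the induction.

Now choose $a,b\in[N,2N]$ with $a,b,a+b$ usable. Then $|\omega_b-1|\le7N\eta$, so
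$$\tau\le|f(bh')-g(bh')|=O(e^{2T}N\tau^2)=O(Ae^{3T}\tau^2).$$
This is false when $A$ is large, and \eqref{product} follows.

\medskip
\noindent\textit{Step 3: the new field.} Write the difference in \eqref{product} as an integral over $(t_1,\dots,t_m)$, and split it according to which variable is largest. After relabeling, the part in which $t_1$ is largest has modulus at least $\tau^5/3$. Its integrand vanishes unless $t_1>0$.

For any real $\alpha$,
$$G(t)=e^{\alpha^2/2\sigma^2}\,\E\big[e^{i\zeta\alpha/\sigma^2}e^{(\alpha+i\zeta)t}\big].$$
Apply this to each $G(t_j)$, using $\zeta_j$, with $\alpha=-mh$ for $j=1$ and $\alpha=h$ for $j\ge2$. The prefactors multiply to at most $e^{6T}$. For fixed values of the $\zeta_j$, what remains is a constant of modulus one times
$$I=\int_0^\infty(X^*-Y^*)(t)\,e^{-u't}dt,\qquad X^*(t)=X(t)\prod_{j=2}^m\int_0^\infty e^{-u_jv}X(t-v)\,dv,$$
where $Y^*$ is defined likewise, $u_j=h+i(\zeta_j-\xi_j)$, and $u'=h-i\sum_{j=1}^m(\zeta_j-\xi_j)$. These integrals converge absolutely, and $|I|\le2h^{-3}\le e^{5T}$. We have shown that $e^{6T}\E|I|\ge\tau^5/3$.

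The event that some $|\zeta_j|$ exceeds $Ah/4$ has probability at most $6e^{-A^2T/32}$. The exponent here is quadratic in $A$, while that of $\tau^5=e^{-5C_3AT}$ is linear. So for large $A$ there are values $|\zeta_j|\le Ah/4$ with $|I|\ge e^{-6T}\tau^5/6$. For these values, $\re u'=h$ and $|u'|\le Ah$. Also $|u_j|^2\le49A^2/W^2\le\lam h$, since $W\ge C_0/\lam^2$.

By Lemma 1, $(h/2)^{m-1}X^*$ is a leftward field of rate $5\lam$ and range at most $30W+8/h\le10W^{3/2}$. If $C_0$ is large in terms of $A$, its real or imaginary part is $(W^{3/2},C_0T)$-good.
\end{proof}

\begin{proof}[Proof of Lemma 3]
Let $j=\lceil3\log\log\ell\rceil$, $\lam_*=5^{-j}\lam/6$, and $W_0=C_4/\lam_*^2$, where $C_4\ge C_0$ is large. Consider $\Lambda(u)=\int_0^\infty(s_x-s_y)(t)e^{-ut}dt$. It is bounded by $2W_0$ on the half-plane $\re u\ge1/W_0$, and $|\Lambda(2)|\ge1-2e^{-2}$. The boundary segment $|\im u|\le1/W_0$ has harmonic measure $\Omega(1/W_0)$ seen from $2$. Hence $|\Lambda(u)|\ge e^{-O(W_0\log W_0)}$ at some point $u$ of that segment.

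The probe that reads only $Z_0$, at rate $\lam_*$, has range at most $2/\lam_*$ and satisfies $\int\delta(t)e^{-ut}dt=\frac{\lam_*}{\lam_*+u}\Lambda(u)$. So its field is $(W_0,W_0^2)$-good. Applying Lemma 5 a total of $j$ times gives a $(W,T)$-good field of rate $\lam/6$, with $W=W_0^{(3/2)^j}\ge\ell$ and $\log W\le T=C_0^jW_0^2\le C_\lam\log^C\ell$.
\end{proof}

\section{Large Hamming Distances}

We now prove Theorem 3. A product of two bits is unchanged when both are negated. Such a product therefore sees only the two ends of the interval on which $x$ and $y$ differ, and we can apply Lemma 2 directly.

After padding, we may assume that $n$ is large, that $s_y=-s_x$ on an interval $(a,b]$ with integers $n/3\le a<b\le2n/3$, and that $s_y=s_x$ elsewhere. Put $d=b-a$. Take $\ep$ and $\lam$ as in \eqref{rate}.

We will use the following observation. There is $c=c(\lam)>0$ such that every measurable $H$ on $(0,\infty)$ with $|H(v)|\le4v(1+v)$ and $|\int_0^1H|\ge\frac13$ satisfies
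\begin{equation}\label{laplace}
\max_{\lam/2\le u\le\lam}\Big|u\int_0^\infty e^{-uv}H(v)\,dv\Big|\ge c.
\end{equation}
Otherwise, a weak limit of such functions would be a nonzero function of polynomial growth whose Laplace transform vanishes on an interval, which is impossible.

For $u\in[\lam/2,\lam]$, consider the probe that outputs $Z_{-1}Z_0$ at rate $u$. By Lemma 1(a), it gives a real field of rate $\lam$ and range at most $4/u$. Its difference is
\begin{equation}\label{pair}
\delta(t)=u^2\int_{-\infty}^t\int_0^\infty e^{-u(t-w)-uv}E(w,v)\,dv\,dw,
\end{equation}
where $E(w,v)=s_x(w)s_x(w-v)-s_y(w)s_y(w-v)$. We have $|E|\le2$, and $E(w,v)=0$ unless $w\in(a,a+v]\cup(b,b+v]$. For $v<1$, $E$ equals $\pm2$ on each of these two intervals, with signs that do not depend on $v$ or $w$.

Write $\delta=\delta_a+\delta_b$, where $\delta_a$ is the part of \eqref{pair} with $w\in(a,a+v]$. Then $\delta_a$ and $\delta_b$ decay exponentially away from $a$ and $b$, respectively, at a rate depending only on $\lam$. With $k=a+1/u$, integrating in $t$ gives
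$$\int(t-k)\delta(t)\,dt=u\int_0^\infty e^{-uv}H(v)\,dv,\qquad H(v)=\int(w-a)E(w,v)\,dw.$$
The same formula holds for $\delta_a$, with $H$ replaced by the part $H_a$ of the integral over $(a,a+v]$.

Suppose first that $d\le n^{1/2+5\ep}$. We have $|H(v)|\le4v(d+v)$, and $H(v)=\pm v^2\pm(2dv+v^2)$ for $v<1$. So \eqref{laplace} applies to $H/d$; fix the resulting $u$. Lemma 2 with $\rho=d+n^\ep$ has $|m_1|\ge cd/2$. Since $\rho+n^{1/2}\le3n^{1/2+5\ep}$ and $\rho+n^{1/4}\le3dn^{1/4}$, it gives $\tv(x,y)=\Omega(n^{-3/4-13\ep})$.

Suppose instead that $d>n^{1/2+5\ep}$. We have $|H_a(v)|\le v^2$, and $H_a(v)=\pm v^2$ for $v<1$. So \eqref{laplace} applies to $H_a$; again fix the resulting $u$. The function $\delta_b$ is exponentially small for $|t-k|\le2n^{1/2+4\ep}$. Hence Lemma 2 applies with $\rho=n^\ep$ and $|m_1|\ge c/2$, and gives $\tv(x,y)=\Omega(n^{-3/4-8\ep})$.

In both cases $\mathcal T(x,y)=O(n^{3/2+26\ep})$. Since $\ep$ was arbitrary, Theorem 3 follows. \qed

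\end{document}
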